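# The Price of Coherence in De-Biased Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** De-biased machine learning fits a separate regularized Riesz representer for each linear functional of a regression. Its estimates therefore need not obey the linear identities that the functionals obey. We determine what it costs to restore these identities. Call a rule *coherent* if it is linear in the functional, as every plug-in estimator is. We study Gaussian regression with $p$ regressors, an unknown Gram matrix, and sparsity $s\to\infty$ with $s\log(p\vee n)=o(\sqrt n)$. Here each functional of operator norm $L$ can be estimated with asymptotic variance $L^2/n$. We find the exact asymptotic minimax bound for coherent rules. If $p/n\to\omega<1$, the bound is $L^2/(n-p)$ and least squares attains it, so sparsity is of no use. If $\omega\ge1$, no coherent rule is uniformly $\sqrt n$-consistent. When $p$ is polynomially larger than $n$ and $s$ is polynomially smaller than $\sqrt n$, the best coherent rate is $L\sqrt{s/(n\log s)}$. For $p\gg n^2$, the lower bound persists when the Riesz representer is also sparse.

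**Keywords:** plug-in property, Riesz representer, minimax efficiency, sparsity

## 1. Introduction

A fitted regression is usually asked many questions: average derivatives, effects of policies, averages over subgroups. Each is a linear functional of the regression, and the answers satisfy linear identities. A global effect, for example, is the average of its local versions. Classical semiparametric theory respects these identities. One fits a single undersmoothed series regression and plugs it into every functional (Newey, 1994).

In high dimensions the practice is different. Chernozhukov, Newey, and Singh (2022), henceforth CNS, take the functional as an input. They estimate its Riesz representer (RR) by $\ell_1$ regularization and use it for de-biased machine learning (DML). The true representer is linear in the functional, but the regularized estimate is not, and the answers need not add up. In Table 3 of CNS, the Dantzig selector estimates of the price elasticity in five income quintiles average to $-0.75$. The estimate for the whole population is $-0.28$, with standard error $0.06$.

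For a short list of functionals fixed in advance, one can de-bias a basis and extend by linearity. We ask whether a regression can be de-biased *once*, so that any functional chosen later is estimated at the $1/\sqrt n$ rate by plugging in. If it could, functional-specific representers would be a convenience that some better undersmoothed learner might replace. We prove that it cannot, and we measure the loss. Our results and their scope are as follows.

1. We obtain the exact minimax bound for coherent rules at every limit of $p/n$. Below one, least squares is optimal. At one and above, the $1/\sqrt n$ rate is unattainable. This holds however slowly the sparsity grows, and over any fixed neighborhood of the identity Gram matrix.
2. With $N\ge n$ observations of the regressors, the efficiency of the best coherent rule is $(1-p/N)_+$. The obstruction is thus the inversion of the sample Gram matrix.
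3. In polynomially high dimensions the coherent minimax rate is $L\sqrt{s/(n\log s)}$. We attain it with an estimator computed by convex programming.
4. The same lower bound holds when the regression and the representer are both sparse, where DML with the Dantzig selector type representer of CNS is efficient.
5. The results are asymptotic and concern the Gaussian linear model with known noise variance. The lower bounds extend to any model that contains this one. We do not determine the exact rate when $1\le p/n\le n^{o(1)}$.

Section 2 defines the problem and explains the main idea. Section 3 gives the efficiency bound, and Section 4 gives the rates. Appendix A discusses related work, Appendix B collects standard facts, and Appendix C describes the least favorable priors. The remaining appendices contain the proofs.

## 2. Overview of target functionals, coherent rules, and results

### 2.1. Target functionals

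We observe $X_1,\dots,X_N\in\mathbb R^p$ and $Y_1,\dots,Y_n$, with $N\ge n$, where

$$X_i\sim\mathcal N(0,G),\qquad Y_i=X_i'\beta+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,1),\tag{2.1}$$

and all $X_i$ and $\varepsilon_i$ are independent. The leading case is $N=n$. Fix $\kappa>1$. The model $\mathcal P_n$ consists of the laws (2.1) with

$$\|\beta\|_0\le s,\qquad \kappa^{-1}I\preceq G\preceq\kappa I .$$

The numbers $p$, $s\le p$ and $N$ depend on $n$. We impose the usual sparsity condition for de-biasing.

**SP.** *$s\to\infty$ and $s\log(p\vee n)=o(\sqrt n)$.*

A vector $M\in\mathbb R^p$ defines the target $\theta(M)=M'\beta$. Its Riesz representer and operator norm are

$$\alpha_0(x)=x'\rho_0,\qquad \rho_0=G^{-1}M,\qquad L=(M'G^{-1}M)^{1/2}.$$

Write $\gamma_0(x)=x'\beta$ for the regression function.

**Example 2.1 (Derivatives and transport).** The average directional derivative $\mathrm E[M'\partial_x\gamma_0(X)]$ equals $\theta(M)$. So does the effect of the policy $x\mapsto x+M$.

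**Example 2.2 (Global and local averages).** Let $F_1$ be a known target population and $\ell$ a weighting function, such as the normalized indicator of a subgroup. Then $\int\gamma_0\ell\,dF_1=\theta(M)$ with $M=\int x\ell(x)\,dF_1(x)$.

### 2.2. Coherent rules

A *rule* returns an estimate $\hat\theta(M)$ for every $M$. It may be randomized and may depend on $s$ and $\kappa$.

**Definition 2.1 (Coherence).** A rule is *coherent* if every realization of $M\mapsto\hat\theta(M)$ is linear. Equivalently, $\hat\theta(M)=M'\hat\beta$ for some statistic $\hat\beta\in\mathbb R^p$.

The statistic $\hat\beta$ need not be sparse, consistent, or linear in the outcomes. Coherent rules include:

- the sample average of $M'\partial_x\hat\gamma(X_i)$, for any differentiable learner $\hat\gamma$ fitted without reference to $M$;
- DML with such a learner and an RR estimate that is linear in $M$, such as a ridge or series estimate, or $\hat\Theta M$ for an estimated precision matrix $\hat\Theta$;
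- the mean of a posterior for $\beta$, or one draw from it.

**Definition 2.2 (Guaranteed concentration).** For $t>0$, let

$$\mathcal C_n(\hat\theta,t)=\inf_{P\in\mathcal P_n}\ \inf_{M\ne0}\ P\big(\sqrt n\,|\hat\theta(M)-\theta(M)|\le tL\big).$$

The infimum over $M$ is outside the probability. We ask for accuracy on one nonrandom functional at a time, so there is no multiple testing or data snooping.

### 2.3. Informal preview of the argument

Take $N=n$, and let $\mathbf X$ and $\mathbf Y$ collect the data. Suppose that $M'\hat\beta$ is $\sqrt n$-consistent for every $M$. We draw a sparse $\beta$ that is too weak to detect, along with a direction $u$ correlated with it. Their moments are matched so that the posterior mean of $u$ is nearly proportional to $\mathbf X'\mathbf Y$. To estimate $u'\beta$, the rule must then satisfy $\hat\beta'\mathbf X'\mathbf Y\approx p$.

Because $G$ is unknown, we may also multiply $u$ by a matrix built from $G$. Under a Wishart prior, we can give this matrix a posterior mean close to any prescribed continuous function $F$ of $\mathbf X'\mathbf X/n$. This forces the *trace identity*

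$$\hat\beta'F\,\mathbf X'\mathbf Y\approx\operatorname{tr}F .$$

For $p<n$, take $F=n(\mathbf X'\mathbf X)^{-1}$. The Cauchy–Schwarz inequality shows that $\|\hat\beta\|^2$ is at least about $\operatorname{tr}(\mathbf X'\mathbf X)^{-1}$, the total variance of least squares. For $p>n$, take $F$ to be the projection on the null space of $\mathbf X$. The identity then reads $0\approx p-n$, a contradiction.

## 3. Efficiency of coherent rules

### 3.1. Estimators

Let $\mathbf X$ and $\bar{\mathbf X}$ be the matrices whose rows are the first $n$ and all $N$ regressor vectors. Put $\hat G_n=\mathbf X'\mathbf X/n$ and $\hat G=\bar{\mathbf X}'\bar{\mathbf X}/N$. Let $\lambda=C_0\sqrt{\log(p\vee n)/n}$, with $C_0$ large enough depending on $\kappa$. The Dantzig selector is

$$\tilde\beta\in\arg\min\{\|b\|_1:\ \|\mathbf X'(\mathbf Y-\mathbf Xb)/n\|_\infty\le\lambda\}.$$

**Definition 3.1 (DML with three representers).** The DML estimator is

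$$\hat\theta(M)=M'\tilde\beta+\hat\rho'\mathbf X'(\mathbf Y-\mathbf X\tilde\beta)/n .\tag{3.1}$$

The *minimum variance* representer minimizes $\rho'\hat G_n\rho$ subject to $\|\hat G_n\rho-M\|_\infty\le\lambda\|M\|$. The *generalized Dantzig selector* (GDS) representer minimizes $\|\rho\|_1$ under the same constraint. Both are set to zero if the constraint is infeasible. The *unregularized* representer is $\hat G^{-1}M$.

The unregularized representer gives a coherent rule, which is ordinary least squares when $N=n$.

### 3.2. Main result

Let $Z\sim\mathcal N(0,1)$.

**Theorem 3.1 (Exact price of coherence).** *Suppose SP holds and $p/N\to\omega\in[0,\infty]$. Fix $t>0$.*

*(i) Over all rules,*
$$\sup_{\hat\theta}\ \mathcal C_n(\hat\theta,t)\to \mathrm P(|Z|\le t).$$
*DML with the minimum variance representer attains the limit.*

*(ii) Over coherent rules,*
$$\sup_{\hat\theta\ \mathrm{coherent}}\mathcal C_n(\hat\theta,t)\to \mathrm P\Big(|Z|\le t\sqrt{(1-\omega)_+}\Big).$$
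*If $\omega<1$, DML with the unregularized representer attains the limit.*

Part (i) is essentially known (Javanmard and Montanari, 2014; Cai, Cai, and Guo, 2021) and serves as the benchmark. Part (ii) is the new result. Its limit involves neither $s$ nor $\kappa$. When $N=n$, least squares attains it without any restriction on $\beta$. Knowing that only $\log\log n$ coefficients are nonzero does not improve the guarantee.

**Corollary 3.1 (No universal plug-in and no universal posterior).** *Suppose SP holds and $p/N\to\omega\ge1$. Fix $t>0$. For every coherent rule, the worst-case coverage of $\hat\theta(M)\pm tL/\sqrt n$ tends to zero. For every data-dependent probability measure $\Pi_n$ on $\mathbb R^p$,*

$$\inf_{P\in\mathcal P_n}\inf_{M\neq0}\ \mathrm E_P\,\Pi_n\big\{b:\sqrt n\,|M'(b-\beta)|\le tL\big\}\to0 .$$

**Remark 3.1 (Nonlinear regularization is necessary).** When $\omega\ge1$, the estimator (3.1) is uniformly $\sqrt n$-consistent for a suitable nonlinear map $M\mapsto\hat\rho$, and for no linear one. The nonlinearity in the functional that the method of CNS introduces is therefore unavoidable.

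## 4. Rates for coherent rules in very high dimensions

In this section $N=n$, and $c\in(0,1/2)$ is fixed.

### 4.1. A coherent estimator

Coordinatewise de-biasing leaves a small bias in each of $p$ coordinates, and a dense $M$ can add these up. We remove them with a transformation whose expectation is flat at zero and close to the identity everywhere.

**Definition 4.1 (Flattened de-biased estimator).** Compute $\tilde\beta$ on one half of the sample. In the steps below, $\mathbf X$, $\mathbf Y$ and $n$ refer to the other half. Put $\bar\kappa=\kappa+1$.

1. Using $\mathbf X$ alone, find $W\in\mathbb R^{n\times p}$ and a symmetric $R$ with unit diagonal such that
$$\|W'\mathbf X/n-I\|_\infty\le\lambda,\qquad\|R-I\|_\infty\le\lambda,\qquad W'W/n\preceq\bar\kappa R .$$
This is a semidefinite feasibility problem. If it has no solution, return $\tilde\beta$.
2. Let $U$ be $\sqrt{n/\bar\kappa}\,\{\tilde\beta+W'(\mathbf Y-\mathbf X\tilde\beta)/n\}$ plus a fresh draw from $\mathcal N(0,R-W'W/(n\bar\kappa))$.
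3. Let $d=\lceil4/c^2\rceil$ and $\varpi=\sqrt{\log s}/d$. Let $c_1,\dots,c_d$ solve the Vandermonde system that makes $\sum_lc_l\sin(lx)=x+O(x^{2d+1})$ at zero. Return $\hat\beta_j=\sqrt{\bar\kappa/n}\,\phi(U_j)$, where
$$\phi(x)=x-\varpi^{-1}\sum_{l=1}^dc_l\,e^{l^2\varpi^2/2}\sin(l\varpi x).$$

### 4.2. The minimax rate

**Theorem 4.1 (Coherent minimax rate).** *Suppose SP holds and $p\ge n^{1+c}$.*

*(i) If $t_n=o(\sqrt{s/\log s})$, then $\sup_{\hat\theta\ \mathrm{coherent}}\mathcal C_n(\hat\theta,t_n)\to0$.*

*(ii) If also $p\le n^{1/c}$ and $s\le n^{1/2-c}$, the rule of Definition 4.1 has $\mathcal C_n(\hat\theta,t_n)\to1$ whenever $t_n/\sqrt{s/\log s}\to\infty$.*

Plugging in the Dantzig selector gives the rate $L\sqrt{s\log p/n}$. A coherent rule can therefore gain only logarithmic factors from de-biasing, while a functional-specific rule removes the factor $\sqrt s$ as well.

### 4.3. Sparse representers

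The loss is not confined to functionals whose representers are too dense to learn.

**Theorem 4.2 (Sparse regression and sparse representer).** *Suppose SP holds and $p/n^2\to\infty$. Restrict the infimum in Definition 2.2 to pairs $(P,M)$ with $\|G^{-1}M\|_0\le s$. Then the conclusion of Theorem 4.1(i) still holds. In contrast, DML with the GDS representer satisfies $\sqrt n(\hat\theta(M)-\theta(M))/L\to_d\mathcal N(0,1)$ uniformly over these pairs.*

**Remark 4.1 (Bounds in $\ell_1$).** All our lower bounds for coherent rules use regressions with $\|\beta\|_1\to0$, so an $\ell_1$ bound on $\beta$ does not help. The representers used for Theorem 4.2 have $\|\rho_0\|_1\asymp\sqrt s\,L$. Some such growth is needed for a polynomial loss. If $\|\rho_0\|_1\lesssim L$, as in condition SC(a) of CNS, Hölder's inequality puts the plug-in Dantzig selector within a factor $\sqrt{\log p}$ of $L/\sqrt n$.

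## Appendix A. Related work

### A.1. The plug-in property

Undersmoothed plug-in estimators are studied by Goldstein and Messer (1992), Newey (1994), and van der Laan, Benkeser, and Cai (2023). Cho, Mukhin, Gan, and Malenica (2023) de-bias many parameters with a single fit. These papers give sufficient conditions for a plug-in to work.

The closest negative results are those of Bickel and Ritov (2003) and Ritov, Bickel, Gamst, and Kleijn (2014). The first paper shows that an estimator cannot be rate optimal for a function and also efficient for all bounded linear functionals of it. The second shows that Bayes procedures fail for some linear functionals in white noise. In that model, however, the raw observations give a coherent and efficient rule. We require no accuracy for the function itself, and we rule out all coherent rules. To our knowledge, neither the bound in Theorem 3.1(ii) nor the rate in Theorem 4.1 has appeared before.

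### A.2. De-biased estimation

Zhang and Zhang (2014), van de Geer, Bühlmann, Ritov, and Dezeure (2014), and Javanmard and Montanari (2014) de-bias individual coefficients. Athey, Imbens, and Wager (2018), CNS, and Cai, Cai, and Guo (2021) tailor the correction to the functional. The last paper finds in simulations that plugging in coordinatewise de-biased estimates gives worse coverage. Our results show that no other vector estimate can close this gap uniformly.

Sharp conditions for a single functional are studied by Cai and Guo (2017), Bradic, Chernozhukov, Newey, and Zhu (2019), Liu, Wang, and Wang (2023), Gu, Yin, Cai, and Fan (2026), and Xie and Huang (2026). Lower bounds of that kind cannot yield ours, since under SP every single functional is estimable at the $1/\sqrt n$ rate. Derumigny and Schmidt-Hieber (2023) prove bias–variance trade-offs in sparse models, which are related in spirit to Lemma C.2.

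### A.3. Techniques

Moment matching by duality with polynomial approximation follows Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). The two mixture representations of the matrix $t$ law are classical (Dickey, 1967). Estimating powers of a covariance matrix by products of independent factors is as in Kong and Valiant (2018). Low-rank perturbations of the design appear in the lower bounds of Cai and Guo (2017). The exponential inequality behind Lemma C.2 is of self-normalized type (de la Peña, Lai, and Shao, 2009). The trigonometric deconvolution in Definition 4.1 is the device used by Jin (2008) to estimate the proportion of nonzero normal means.

## Appendix B. Notation and preliminaries

### B.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. The $j$th column of $\mathbf X$ is $\mathbf X_j$. "With high probability" (whp) means with probability tending to one. For events $E_n$, the statement "$y=o_P(r)$ on $E_n$" means $y1_{E_n}=o_P(r)$. We write $\mathcal W_p(\nu)$ for the $p$-dimensional Wishart law with $\nu$ degrees of freedom and identity scale.

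### B.2. Preliminaries

**(F1) Singular values** (Davidson and Szarek, 2001). The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, are within $\sqrt{n_2}+x$ of $\sqrt{n_1}$ with probability at least $1-2e^{-x^2/2}$.

**(F2) Wishart laws** (Muirhead, 1982, Chapter 3). For $\nu\ge p$, the density of $\mathcal W_p(\nu)$ is proportional to $(\det\Omega)^{(\nu-p-1)/2}e^{-\operatorname{tr}\Omega/2}$. In model (2.1) with $N\ge p$, we have $N\,M'G^{-1}M/M'\hat G^{-1}M\sim\chi^2_{N-p+1}$.

**(F3) Concentration** (Vershynin, 2018, Sections 2.8 and 5.3). Let $0<\epsilon\le1$. An average of $n$ independent copies of a product of two centered Gaussians, each with variance at most one, is within $\epsilon$ of its mean except with probability $2e^{-c'n\epsilon^2}$. Here $c'>0$ is absolute. If $O$ is a Haar orthogonal matrix and $x,y$ are unit vectors in $\mathbb R^N$, then $(N/n)\sum_{i\le n}(Ox)_i(Oy)_i$ is within $\epsilon$ of $x'y$ except with probability $4e^{-c'n\epsilon^2}$.

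**(F4) Rotations.** If $F$ is a symmetric $p\times p$ matrix, $O$ is Haar, and $x$ is a unit vector, then $x'OFO'x$ has mean $\operatorname{tr}F/p$ and variance at most $2\|F\|^2/p$. By polarization,
$$x'OFO'y=x'y\operatorname{tr}F/p+O_P(\|F\|\|x\|\|y\|/\sqrt p)$$
for all $x,y$.

**(F5) Bernstein's inequality** (DeVore and Lorentz, 1993, Chapter 4). A polynomial $f$ of degree at most $k$ obeys $|f'(0)|\le(k/a)\max_{[-a,a]}|f|$.

**(F6) Hermite expansions.** The Hermite polynomials satisfy $e^{xz-x^2/2}=\sum_ix^iH_i(z)/i!$. For standard normals with correlation $\varrho$, $\mathrm EH_i(Z_1)H_l(Z_2)=i!\,\varrho^i1\{i=l\}$. If $\chi(x)=\mathrm E\phi(x+Z)$ and $\phi$ has at most linear growth, then $\mathrm E\phi(x+Z)H_i(Z)=\chi^{(i)}(x)$.

**(F7) Anti-concentration.** For all $y$ and $\sigma>0$, $\mathrm P(|y+\sigma Z|\le t)\le\mathrm P(\sigma|Z|\le t)\le t/\sigma$.

We use (F7) in the following form. Let $\xi\sim\mathcal N(0,I_p)$ be independent of a random pair $(x,y)\in\mathbb R^p\times\mathbb R$. Then

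$$y+x'\xi=o_P(1)\text{ on }E_n\quad\Longrightarrow\quad \|x\|=o_P(1)\text{ and }y=o_P(1)\text{ on }E_n .\tag{B.1}$$

Indeed, $\mathrm P(E_n,\|x\|>\epsilon)\le\mathrm P(E_n,|y+x'\xi|>\epsilon\eta)+\eta$ for all $\epsilon,\eta>0$, and $x'\xi=O_P(\|x\|)$. The events $E_n$ may depend on $\xi$.

## Appendix C. Structure of the least favorable priors

Throughout this appendix and Appendix F, assume

$$s\to\infty,\qquad s^2\le p,\qquad s\log s=o(\sqrt n).\tag{C.1}$$

### C.1. The regression and a correlated direction

Put

$$k=\lceil\log s\rceil,\qquad a=\frac{\sqrt k}{2e},\qquad\mu=\frac a{2k},\qquad q=\frac s{2p},\qquad r=\frac\mu2\sqrt{\frac sn}.$$

Then $r\asymp\sqrt{s/(n\log s)}$. Take $n$ large enough that $a\ge1$.

**Lemma C.1 (Matched moments).** *There is a random pair $(T,A)\in[-a,a]\times\{-1,1\}$ such that $\mathrm P(T=1)\ge1/4$, $\mathrm P(T=-1)\ge1/4$, and $\mathrm E[Af(T)]=\mu f'(0)$ for every polynomial $f$ of degree at most $k$.*

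For $j\le p$, draw independently $B_j\sim\mathrm{Bernoulli}(q)$, a copy $(T_j,A_j)$ of this pair, and $\xi_j\sim\mathcal N(0,1)$. Call these the *sparse variables*, and set

$$\beta_j=B_jT_j/\sqrt n,\qquad u_j=B_jA_j(1+\xi_j)/\sqrt s .$$

The variable $u'\beta$ has mean $r$ and variance at most $a^2/n=16k^2r^2/s$. Chebyshev's inequality gives

$$\sum_jB_j=\frac s2(1+o_P(1)),\quad\|u\|=1+o_P(1),\quad u'\beta=r+o_P(r),\quad\|\beta\|=O_P(kr).\tag{C.2}$$

**Lemma C.2 (Linear response).** *Let $V$ be a random positive definite $N\times N$ matrix with $\|V\|\le3$ whp. Given $V$, let the columns of $\bar{\mathbf X}$ be independent $\mathcal N(0,V)$. Let $(V,\bar{\mathbf X})$, the sparse variables, and $\varepsilon\sim\mathcal N(0,I_n)$ be independent, and let $\mathbf Y=\mathbf X\beta+\varepsilon$. Let $g\in\mathbb R^p$ and $\vartheta\in\mathbb R$ be functions of $(\bar{\mathbf X},\mathbf Y)$ and of independent auxiliary randomness.*

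*(a) We have $\sum_jB_jg_j^2=o_P(1)\|g\|^2$.*

*(b) Suppose $\|g\|=o_P(r\sqrt p)$ and $u'g=\vartheta+o_P(r)$ on events $E_n$. Then*
$$\vartheta=r\,g'\mathbf X'\mathbf Y/p+o_P(r)\quad\text{on }E_n .$$

### C.2. The design and the functional

Fix an integer $K\ge2$, a polynomial $f(y)=\sum_{l=0}^df_ly^l$ with $d\ge1$, and a constant $c_*>0$. Put $m=N\vee p$ and $\nu=Km$. Define

$$S=\bar{\mathbf X}'\bar{\mathbf X}/m,\qquad\Sigma=(I+S/K)^{-1},\qquad S_K=K(I-\Sigma)=S\Sigma,\qquad F=f(S_K).$$

Independently of the sparse variables and of $\varepsilon$, make the following draws.

1. Draw $\Psi\sim\mathcal W_N(\nu-p)$ and set $V=\nu\Psi^{-1}$. Draw the columns of $\bar{\mathbf X}$ independently from $\mathcal N(0,V)$.
2. Given these, draw $\zeta_1,\dots,\zeta_\nu$ independently from $\mathcal N(0,\Sigma)$. Set $\Omega=\sum_i\zeta_i\zeta_i'$ and $G=\nu\Omega^{-1}$.
3. Take $d$ disjoint blocks of $\lfloor\nu/d\rfloor$ indices. Let $\hat\Sigma_l$ be the average of $\zeta_i\zeta_i'$ over block $l$, and let $\hat S_l=K(I-\hat\Sigma_l)$. Draw $\xi^\circ\sim\mathcal N(0,I_p)$ independently of everything else.

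Set $\mathbf Y=\mathbf X\beta+\varepsilon$ and

$$H=\sum_{l=0}^df_l\,\hat S_1\cdots\hat S_l,\qquad M=\xi^\circ/\sqrt p+c_*Hu ,\tag{C.3}$$

where the empty product is $I$. Although the design was drawn first, this construction defines a prior on $(G,\beta,M)$, as part (a) below shows.

**Lemma C.3 (Trace identity).** *Fix $\eta\in(0,1)$. Let $K$ be large enough depending only on $\eta$, and let $c_*$ be small enough depending on $\eta$, $K$ and $f$.*

*(a) Given $(G,\beta,M)$, the data follow (2.1). With high probability, $\|V\|\le3$, the spectrum of $G$ lies in $[(1+\eta)^{-1},1+\eta]$, and $L\le(1+\eta)^2$. Moreover, $\|\mathbf X'\varepsilon\|=O_P(\sqrt{np})$ and $\|\mathbf X'\mathbf X\beta\|=o_P(\sqrt{np})$.*

*(b) Let $\hat\beta$ be any estimator, and suppose $M'(\hat\beta-\beta)=o_P(r)$ on events $E_n$. Then, on $E_n$,*

$$\|\hat\beta\|=o_P(r\sqrt p),\qquad\hat\beta'F\,\mathbf X'\mathbf Y=\operatorname{tr}F+o_P(p).\tag{C.4}$$

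## Appendix D. Proofs for Section 3

### D.1. Proof of Theorem 3.1

In Steps 1–3, the probability bounds for our estimators are uniform in $(P,M)$.

**Step 1 (The DML expansion).** By (F3), whp $\|\mathbf X'\varepsilon/n\|_\infty\le\lambda$ and $\|\hat G_n-G\|_\infty\le\lambda$. Then $\beta$ is feasible for the Dantzig selector. Hence $\delta=\tilde\beta-\beta$ obeys $\|\delta\|_1\le2\sqrt s\|\delta\|$ and $\|\hat G_n\delta\|_\infty\le2\lambda$. It follows that

$$\|\delta\|_1^2/(4s\kappa)\le\delta'G\delta\le2\lambda\|\delta\|_1+\lambda\|\delta\|_1^2 .$$

Since $s\lambda\to0$, whp

$$\|\tilde\beta-\beta\|_1\le16\kappa s\lambda .\tag{D.1}$$

With $w=\mathbf X\hat\rho$, the estimator (3.1) satisfies

$$\hat\theta(M)-\theta(M)=w'\varepsilon/n+(M-\mathbf X'w/n)'\delta .\tag{D.2}$$

Given the regressors, the first term is $\mathcal N(0,\|w\|^2/n^2)$. If $\|M-\mathbf X'w/n\|_\infty=O_P(\lambda L)$, the second is $O_P(s\lambda^2L)=o_P(L/\sqrt n)$.

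**Step 2 (Part (i)).** By (F3), $\rho_0$ satisfies the constraint in Definition 3.1 whp. The minimum variance representer therefore has $\|w\|^2/n\le\rho_0'\hat G_n\rho_0=L^2(1+o_P(1))$. So (D.2) gives $\liminf\mathcal C_n\ge\mathrm P(|Z|\le t)$.

For the converse take $G=I$, $M=e_1$ and $\beta=be_1$, with $b\sim\mathcal N(0,1)$. The posterior of $b$ is normal with variance $(1+\|\mathbf X_1\|^2)^{-1}=(1+o_P(1))/n$. Apply (F7).

**Step 3 (Attainment in part (ii)).** Let $\omega<1$ and $\bar w=\bar{\mathbf X}\hat G^{-1}M$. Then $\bar{\mathbf X}'\bar w/N=M$, and (F2) gives $\|\bar w\|^2/N=L^2(1+o_P(1))/(1-\omega)$. The vector $w$ consists of the first $n$ entries of $\bar w$.

Replacing $\bar{\mathbf X}$ by $O\bar{\mathbf X}$, with $O$ Haar, preserves its law, fixes $\hat G$, and replaces $\bar w$ by $O\bar w$. Apply (F3) to the pairs $(\bar{\mathbf X}_j,\bar w)$ and $(\bar w,\bar w)$, noting that $\max_j\|\bar{\mathbf X}_j\|^2\le2\kappa N$ whp. This gives

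$$\|M-\mathbf X'w/n\|_\infty=O_P(\lambda L),\qquad\|w\|^2/n=L^2(1+o_P(1))/(1-\omega).$$

Now use (D.2).

**Step 4 (The bound for $\omega<1$).** Decreasing $s$ shrinks the model, so we may assume (C.1). Fix $\eta\in(0,1)$ with $1+\eta\le\kappa$, and use the prior of Lemma C.3. For large $n$, $m=N$ and $S=\hat G$.

The law of $\bar{\mathbf X}$ does not depend on $f$. By (F1), applied given $G$, the spectrum of $\hat G$ lies whp in a fixed compact subset of $(0,\infty)$. Hence that of $S_K$ lies whp in a fixed compact subinterval of $(0,K)$. On this interval the function $1/y-1/K$ is continuous and positive, and $\hat G^{-1}=S_K^{-1}-I/K$. By the Weierstrass theorem we can choose $f$ so that whp

$$(1-\eta)\hat G^{-1}\preceq F\preceq\hat G^{-1}.$$

These matrices commute.

Take any sequence of coherent rules, and let $E_n=\{\sqrt n|M'(\hat\beta-\beta)|\le tL\}$. The prior falls in $\mathcal P_n$ whp, so $\mathcal C_n(\hat\theta,t)\le\mathrm P(E_n)+o(1)$. Since $\sqrt n\,r\to\infty$, (C.4) applies and gives

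$$(1-\eta)\operatorname{tr}\hat G^{-1}\le\|\hat\beta\|\,\|\hat G^{-1}\mathbf X'\mathbf Y\|+o_P(p)\quad\text{on }E_n .\tag{D.3}$$

We evaluate the two sides. Apply (F2) to each diagonal entry of $\hat G^{-1}$, and use that $N/\chi^2_{N-p+1}\to1/(1-\omega)$ in $L^1$. This yields

$$\operatorname{tr}\hat G^{-1}=(1+o_P(1))\operatorname{tr}G^{-1}/(1-\omega).$$

By left rotation invariance, $(\hat G,\mathbf X'\varepsilon)$ has the law of $(\hat G,\ \bar{\mathbf X}'\tilde Z\,\|\varepsilon\|/\|\tilde Z\|)$, where $\tilde Z\sim\mathcal N(0,I_N)$ is independent. Given $\bar{\mathbf X}$, the vector $\hat G^{-1}\bar{\mathbf X}'\tilde Z$ is $\mathcal N(0,N\hat G^{-1})$. Since $p\to\infty$ and $\|\mathbf X'\mathbf X\beta\|=o_P(\sqrt{np})$,

$$\|\hat G^{-1}\mathbf X'\mathbf Y\|^2=(1+o_P(1))\,n\operatorname{tr}\hat G^{-1}.$$

Substituting in (D.3), we find that on $E_n$

$$\sqrt{n/p}\,\|\hat\beta\|\ge\frac{1-\eta}{\sqrt{(1+\eta)(1-\omega)}}-o_P(1).$$

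Also $n\|\beta\|^2/p=O_P(ks/p)=o_P(1)$. Put $\varsigma=(1-\eta)/\{(1+\eta)\sqrt{1-\omega}\}$. Then

$$\mathrm P(E_n)\le\mathrm P\Big(\sqrt n|M'(\hat\beta-\beta)|\le t(1+\eta)^2,\ \ \sqrt{n/p}\,\|\hat\beta-\beta\|\ge\varsigma\Big)+o(1).$$

Condition on everything except $\xi^\circ$. By (C.3), $\sqrt nM'(\hat\beta-\beta)$ is then normal with standard deviation $\sqrt{n/p}\,\|\hat\beta-\beta\|$. So (F7) bounds the last probability by $\mathrm P(\varsigma|Z|\le t(1+\eta)^2)$. Let $n\to\infty$ and then $\eta\to0$.

**Step 5 (The bound for $\omega\ge1$).** Fix $\omega'\in(0,1)$ and let $p'=\lfloor\omega'N\rfloor$. A coherent rule in dimension $p$ gives one in dimension $p'$: append independent standard normal regressors and pad $M$ with zeros. This does not decrease $\mathcal C_n$. By Step 4, $\limsup\mathcal C_n\le\mathrm P(|Z|\le t\sqrt{1-\omega'})$. Let $\omega'\to1$. ∎

### D.2. Proof of Corollary 3.1

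The first claim is Theorem 3.1(ii). For the second, let $\hat\beta$ be one draw from $\Pi_n$. ∎

## Appendix E. Proofs for Section 4

### E.1. Proof of Theorem 4.1

**Part (i).** Condition (C.1) holds. Use the prior of Lemma C.3 with $1+\eta\le\kappa$ and $f(y)=(1-y)^d$, where $d\ge1/c$ is even. Here $m=p$ and $\Psi\sim\mathcal W_n((K-1)p)$.

By (F1), both $V$ and $\mathbf X\mathbf X'/p$ are within $O_P(\sqrt{n/p})$ of $\frac K{K-1}I$ in operator norm. The $n$ nonzero eigenvalues of $S_K$ are therefore $1+O_P(\sqrt{n/p})$. The vector $\mathbf X'\mathbf Y$ lies in the span of their eigenvectors. Thus

$$\operatorname{tr}F\ge p-n,\qquad\|F\mathbf X'\mathbf Y\|=O_P\big((n/p)^{d/2}\sqrt{np}\big)=O_P(\sqrt p).$$

Let $E_n=\{\sqrt n|M'(\hat\beta-\beta)|\le t_nL\}$. Since $t_n=o(\sqrt n\,r)$, (C.4) gives $p-n\le o_P(rp)+o_P(p)$ on $E_n$. As $r\to0$, this forces $\mathrm P(E_n)\to0$.

**Part (ii).** Halving the sample affects only constants. By (F3), $W=\mathbf XG^{-1}$ satisfies the first constraint whp, and $W'W/n=G^{-1}+\Xi$ with $\|\Xi\|_\infty\le\lambda\le1$. Let $R$ be $I$ plus the off-diagonal part of $\Xi/\bar\kappa$. Then

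$$\bar\kappa R-W'W/n=\bar\kappa I-G^{-1}-\operatorname{diag}\Xi\succeq0 .$$

So the program is feasible whp.

Condition on $\mathbf X$ and $\tilde\beta$, on the event that the program is feasible and (D.1) holds. Put $b=\sqrt{n/\bar\kappa}\,\beta$. By the algebra of (D.2), $U\sim\mathcal N(x,R)$, where for large $n$

$$\|x-b\|_\infty\le16\kappa\sqrt n\,s\lambda^2\le n^{-c/2}.$$

Let

$$\chi(y)=\mathrm E\phi(y+Z)=y-\varpi^{-1}\sum_lc_l\sin(l\varpi y).$$

With constants $C$ depending only on $c$, for all $y$ we have

$$|\chi(y)-y|\le C/\sqrt{\log s},\qquad\sum_{i\ge1}\chi^{(i)}(y)^2/i!=\operatorname{Var}\phi(y+Z)\le Cs/\log s .\tag{E.1}$$

The second bound uses $e^{d^2\varpi^2/2}=\sqrt s$.

The function $\chi$ vanishes to order $2d+1$ at zero. Therefore, if $\beta_j=0$ and $0\le i<d$,

$$|\chi^{(i)}(x_j)|\le C\varpi^{2d}n^{-cd/2}\le1/p\tag{E.2}$$

for large $n$, because $cd/2\ge2/c$. By (E.1) and (E.2), the bias vector $(\chi(x_j)-b_j)_{j\le p}$ has squared norm at most $Cs/\log s$.

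For an index set $\mathcal I$, the matrix $(R_{jl}^i)_{j,l\in\mathcal I}$ has norm at most $1+|\mathcal I|\lambda^i$. By (F6),

$$\operatorname{Var}\sum_{j\in\mathcal I}M_j\phi(U_j)\le\sum_{i\ge1}(1+|\mathcal I|\lambda^i)\sum_{j\in\mathcal I}M_j^2\,\chi^{(i)}(x_j)^2/i! .$$

If $\mathcal I$ is the support of $\beta$, then $|\mathcal I|\lambda^i\le1$ for all $i\ge1$. If $\mathcal I$ is its complement, the same holds for $i\ge d$, and by (E.2) the terms with $i<d$ total $O(\|M\|^2/p)$. In both cases (E.1) bounds the variance by $C\|M\|^2s/\log s$.

The conditional mean squared error of $M'\hat\beta$ is thus $O(L^2s/(n\log s))$, uniformly in $(P,M)$. Chebyshev's inequality completes the proof. ∎

### E.2. Proof of Theorem 4.2

For the GDS representer, the argument for (D.1) gives $\|\hat\rho-\rho_0\|_1\le16\kappa s\lambda\|M\|$ whp. Hence

$$\|\mathbf X(\hat\rho-\rho_0)\|^2/n\le2\lambda\|M\|\,\|\hat\rho-\rho_0\|_1=o_P(L^2),$$

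and (D.2) gives the normal limit. We turn to the lower bound.

**Step 1 (The prior).** Draw the sparse variables and an independent uniform index $J\in\{1,\dots,p\}$. Let $\mathcal I=\{j:B_j=1\}\cup\{J\}$. Let $w_j=0$ on $\mathcal I$, and let the other $w_j$ be independent $\mathcal N(0,1/p)$. For a small constant $\delta>0$, set

$$v=u+e_J,\quad G=(I+\delta wv')(I+\delta vw'),\quad\rho_0=u-(\delta^{-2}+\|u\|^2)e_J,\quad M=G\rho_0 .$$

With high probability $B_J=0$, $|\mathcal I|\le s$ and $\|v\|\|w\|\le2$. The pair $(P,M)$ is then admissible if $\delta$ is small enough depending on $\kappa$. On this event $w'\rho_0=0$ and $v'\rho_0=-\delta^{-2}$, so

$$M=\rho_0-w/\delta,\qquad M'\beta=u'\beta=r+o_P(r),\qquad L=\|\rho_0\|=O_P(1).$$

**Step 2 (The perturbation is undetectable).** The columns $\mathbf X_j$, $j\in\mathcal I$, are standard normal and determine $y=\mathbf Xv$ and $\mathbf X\beta$. Each other column is $\delta w_jy$ plus an independent standard normal vector. With $w$ integrated out, these other columns are conditionally independent $\mathcal N(0,I+\delta^2yy'/p)$. Their total Kullback–Leibler divergence from standard normal columns is at most $\delta^4\|y\|^4/(4p)=O_P(n^2/p)=o_P(1)$.

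Given the data, $J$ and the sparse variables, Bayes' rule yields

$$w_j=\delta\,\mathbf X_j'y/\bar p+\xi_j^\circ/\sqrt{\bar p}\quad(j\notin\mathcal I),\qquad\bar p=p+\delta^2\|y\|^2,$$

with $\xi^\circ$ independent and standard normal. By Pinsker's inequality, we may keep this formula for $w$ and take $\mathbf X$ to be standard Gaussian, independent of $J$ and the sparse variables. This changes probabilities by $o(1)$. Lemma C.2 now applies with $V=I$.

**Step 3 (Reduction to Lemma C.2).** Write $h=\hat\beta$ and $E_n=\{\sqrt n|M'(h-\beta)|\le t_nL\}$. With high probability,

$$M'h=u'h-(\delta^{-2}+\|u\|^2)h_J-\frac1{\bar p}\sum_{j\notin\mathcal I}h_j\mathbf X_j'y-\frac1{\delta\sqrt{\bar p}}\sum_{j\notin\mathcal I}h_j\xi_j^\circ .$$

All remaining statements are on $E_n$. By (B.1), the last term is $o_P(r)$ and $\sum_{j\notin\mathcal I}h_j^2=o_P(pr^2)$. Since $J$ is independent of the data, $h_J=O_P(\|h\|/\sqrt p)$. Together with Lemma C.2(a), this gives $\|h\|=o_P(r\sqrt p)$ and $h_J=o_P(r)$.

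By (F1), the submatrix of columns in $\mathcal I$ has norm $O_P(\sqrt n)$, and $\|\mathbf X\|=O_P(\sqrt p)$. Also $\|y\|=O_P(\sqrt n)$. Extending the first sum to all $j$ therefore costs $O_P(n\|h\|/p)$. Replacing $\bar p$ by $p$ then costs $O_P(n^{3/2}\|h\|/p^{3/2})$. Both errors are $o_P(r)$.

The third term thus becomes $v'Sh$, where $S=\mathbf X'\mathbf X/p$. Independence of $J$ gives $(Sh)_J=O_P(\|h\|/\sqrt p)=o_P(r)$. We conclude that

$$u'(I-S)h=r+o_P(r).$$

Lemma C.2(b), with $g=(I-S)h$ and $\vartheta=r$, gives $1=h'(I-S)\mathbf X'\mathbf Y/p+o_P(1)$. But by (F1),

$$\|(I-S)\mathbf X'\mathbf Y\|=\|\mathbf X'(I-\mathbf X\mathbf X'/p)\mathbf Y\|=O_P(n).$$

Hence $1=o_P(rn/\sqrt p)+o_P(1)=o_P(1)$ on $E_n$, and $\mathrm P(E_n)\to0$. ∎

## Appendix F. Proofs for Appendix C

### F.1. Proof of Lemma C.1

By (F5) and the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $[-a,a]$ with total variation $\|\sigma\|\le k/a$ and $\int f\,d\sigma=f'(0)$ for polynomials of degree at most $k$. Note that $\mu\|\sigma\|\le1/2$. Give $(T,A)$ the law

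$$\mu\,\sigma^+\otimes\delta_1+\mu\,\sigma^-\otimes\delta_{-1}+(1-\mu\|\sigma\|)\,\mathrm{Unif}\{-1,1\}^2 .\qquad∎$$

### F.2. Proof of Lemma C.2

**Step 1 (A product likelihood).** Let $V_n$ be the leading $n\times n$ block of $V$. Let $P_0$ be the joint law in which $\mathbf Y$ is replaced by an independent $\mathcal N(0,I_n)$ vector. The true law $P$ and a new law $Q$ are given by

$$\frac{dP}{dP_0}=e^{\beta'\mathbf X'\mathbf Y-\|\mathbf X\beta\|^2/2},\qquad\frac{dQ}{dP_0}=e^{\beta'\mathbf X'\mathbf Y-\|\beta\|^2\mathbf Y'V_n\mathbf Y/2}.$$

Integrating over $\bar{\mathbf X}$ shows that $Q$ is a probability measure under which $V$, $\mathbf Y$ and the sparse variables have their $P_0$ law.

Condition on $V$ and the sparse variables. Under $P$, we have $\mathbf X\beta\sim\mathcal N(0,\|\beta\|^2V_n)$ and $\mathbf Y\sim\mathcal N(0,I+\|\beta\|^2V_n)$. The conditional divergence is therefore

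$$\mathrm{KL}(P\,\|\,Q)=\tfrac12\|\beta\|^4\operatorname{tr}V_n^2=O_P(k^2s^2/n)=o_P(1).$$

By Pinsker's inequality and bounded convergence, we may argue under $Q$. Any further variables on which $E_n$ depends keep their conditional law.

Put $\tau^2=\mathbf Y'V_n\mathbf Y/n$ and $z=\mathbf X'\mathbf Y/(\tau\sqrt n)$. Then $0<\tau\le2$ whp, and

$$\frac{dQ}{dP_0}=\prod_j\exp\big(\tau B_jT_jz_j-\tau^2B_jT_j^2/2\big).$$

Let $\mathcal F$ be generated by $V$, the data and the auxiliary randomness. Given $\mathcal F$, the triples $(B_j,T_j,A_j)$ are independent. The vector $\xi$ is independent of these triples and $\mathcal F$.

**Step 2 (Posterior moments).** Fix $(V,\mathbf Y)$ with $\tau\le2$; the bounds below are uniform. Define

$$\ell(y)=\mathrm Ee^{\tau Ty-\tau^2T^2/2},\qquad D=1-q+q\ell,\qquad\mathrm{rem}(y)=\mathrm E\big[Ae^{\tau Ty-\tau^2T^2/2}\big]-\mu\tau y .$$

Each $z_j$ has density $D\ge1/2$ with respect to $\mathcal N(0,1)$. Write $l_j=q\mu\tau z_j$. By Bayes' rule,

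$$\pi_j:=\mathrm E[B_j\mid\mathcal F]=\frac{q\ell(z_j)}{D(z_j)},\qquad\bar A_j:=\mathrm E[B_jA_j\mid\mathcal F]=\frac{l_j+q\,\mathrm{rem}(z_j)}{D(z_j)} .$$

By Lemma C.1, (F6), and the relations $4a^2=k/e^2$ and $i!\ge(i/e)^i$,

$$\mathrm E\,\mathrm{rem}(Z)^2\le\sum_{i>k}(4a^2)^i/i!\le\sum_{i>k}e^{-i}\le1/s .$$

By Jensen's inequality, $\mathrm E\ell(Z)^3\le e^{12a^2}\le e^{k/2}\le2\sqrt s$.

Fix $\epsilon\in(0,1]$. Where $q\ell>\epsilon$, we have $D\le2(q\ell/\epsilon)^3$. Hence

$$Q\Big(\max_jq\ell(z_j)>\epsilon\Big)\le4pq^3\sqrt s/\epsilon^3\to0$$

because $p\ge s^2$. So $\max_j\pi_j=o_P(1)$, and the conditional Markov inequality proves (a). In addition, the event $\mathcal G=\{\tau\le2,\ \max_jD(z_j)\le2\}$ holds whp.

Next,

$$\bar A_j-l_j=\frac{q\,\mathrm{rem}(z_j)-q\,l_j(\ell(z_j)-1)}{D(z_j)} .$$

Hölder's inequality gives $\mathrm EZ^2(\ell(Z)-1)^2\le Cs^{1/3}$. Therefore

$$\mathrm E\|\bar A-l\|^2\le4p\,(q^2/s+Cq^4s^{1/3})=O(q).\tag{F.1}$$

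Finally, the atoms of $T$ at $\pm1$ give

$$\ell(y)\ge\tfrac12e^{-2}\cosh(\tau y)\ge\tau^2y^2/(4e^2)\ge(\mu\tau y)^2 .$$

It follows that

$$l_j^2\le2q\pi_j\quad\text{for all }j,\text{ on }\mathcal G.\tag{F.2}$$

**Step 3 (An exponential inequality).** Fix $\epsilon>0$, and put $x=g/(\epsilon r\sqrt s)$ and $U_j=B_jA_jx_j$. Then $u'g/(\epsilon r)=\sum_jU_j+\sum_jU_j\xi_j$. By the hypothesis of (b) and (B.1),

$$\sum_jU_j^2=o_P(1),\qquad\sum_jU_j=\frac{\vartheta}{\epsilon r}+o_P(1)\qquad\text{on }E_n .\tag{F.3}$$

Let $y_j=x_j^2\wedge1$ and $\psi_j=e^{-x_j^2}\sinh x_j$. The inequalities $\cosh x\le e^{x^2/2}$ and $1\le\sinh(x)/x\le e^{x^2}$ give

$$e^{-x_j^2}\cosh x_j\le1-y_j/3,\qquad|\psi_j|\le|x_j|,\qquad|\psi_j-x_j|\le|x_j|y_j .$$

Consequently,

$$\begin{aligned}\mathrm E[e^{U_j-U_j^2}\mid\mathcal F]&=1-\pi_j+\pi_je^{-x_j^2}\cosh x_j+\bar A_j\psi_j\\&\le1-\pi_jy_j/3+l_jx_j+|\bar A_j-l_j||x_j|+|l_jx_j|y_j .\end{aligned}$$

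On $\mathcal G$, (F.2) implies

$$|l_jx_j|y_j\le\frac{\pi_jy_j^2}3+\frac{3l_j^2x_j^2}{4\pi_j}\le\frac{\pi_jy_j}3+\frac32qx_j^2 .$$

Multiply over $j$ and use $1+y\le e^y$. On $\mathcal G$ we obtain

$$\mathrm E\Big[\exp\Big(\sum_jU_j-\sum_jU_j^2\Big)\,\Big|\,\mathcal F\Big]\le e^\Delta,\qquad\Delta=l'x+\|\bar A-l\|\,\|x\|+\tfrac32q\|x\|^2 .$$

On $E_n$ we have $q\|x\|^2=\|g\|^2/(2p\epsilon^2r^2)=o_P(1)$. By (F.1), $\Delta=l'x+o_P(1)$ there. Markov's inequality and (F.3) now give

$$\limsup_n\ Q\big(E_n,\ \vartheta-\epsilon r\,l'x>2\sqrt\epsilon\,r\big)\le e^{-1/\sqrt\epsilon}.$$

The quantity

$$\epsilon r\,l'x=q\mu\tau\,z'g/\sqrt s=r\,g'\mathbf X'\mathbf Y/p$$

does not depend on $\epsilon$. Letting $\epsilon\to0$ proves one side of (b). Replacing $(g,\vartheta)$ by $(-g,-\vartheta)$ proves the other. ∎

### F.3. Proof of Lemma C.3

**Step 1 (Part (a)).** Integrate out $\Psi$ using (F2). The density of $\bar{\mathbf X}$ is proportional to

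$$\det(I_N+\bar{\mathbf X}\bar{\mathbf X}'/\nu)^{-\nu/2}=(\det\Sigma)^{\nu/2}.$$

This law is invariant under left and right rotations. The determinant cancels the normalizing constant of the $\zeta_i$. The joint density of $\bar{\mathbf X}$ and $(\zeta_i)$ is therefore proportional to

$$\exp\Big(-\frac12\operatorname{tr}\Omega-\frac1{2\nu}\sum_{i\le N}X_i'\Omega X_i\Big).$$

Given $(\zeta_i)$, the rows $X_i$ are thus independent $\mathcal N(0,G)$. The triple $(G,\beta,M)$ is a function of $(\zeta_i)$, $\xi^\circ$ and the sparse variables. This proves the first claim.

Integrating out $\bar{\mathbf X}$ multiplies the standard Gaussian density of $(\zeta_i)$ by $(\det\Omega)^{-N/2}$. So $\Omega\sim\mathcal W_p(\nu-N)$. By (F1), whp the eigenvalues of $\Omega/\nu$ and $\Psi/\nu$ are within $CK^{-1/2}$ of one, with $C$ absolute. This gives the claims on $G$ and $V$.

Each block has size of order $m\ge p$, and $\Sigma\preceq I$. By (F1), the norms $\|\hat S_l\|$ and $\|H\|$ are bounded whp by a constant depending on $K$ and $f$. For small $c_*$ we get $\|M\|\le1+\eta$, and hence $L\le(1+\eta)^2$, whp.

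Given $V$, we have $\mathrm E\|\mathbf X'\varepsilon\|^2\le np\|V\|$. Moreover,

$$\|\mathbf X'\mathbf X\beta\|\le\|\mathbf X\|\,\|\mathbf X\beta\|=O_P\big(\sqrt{(n+p)ks}\big)=o_P(\sqrt{np})$$

by (C.1).

**Step 2 ($H$ acts like $F$).** Let $(x,y)$ be a pair of random vectors that is conditionally independent of $(\zeta_i)$ given $\bar{\mathbf X}$. We claim that

$$x'(H-F)y=O_P(\|x\|\|y\|/\sqrt m).\tag{F.4}$$

Write

$$\hat S_1\cdots\hat S_l-S_K^l=\sum_{i\le l}\hat S_1\cdots\hat S_{i-1}(\hat S_i-S_K)S_K^{l-i}.$$

Condition on $\bar{\mathbf X}$, $x$, $y$ and the blocks before the $i$th. The $i$th term then contributes $K\tilde x'(\Sigma-\hat\Sigma_i)\tilde y$ for fixed vectors $\tilde x$ and $\tilde y$. This has mean zero and variance at most $2K^2\|\tilde x\|^2\|\tilde y\|^2/\lfloor\nu/d\rfloor$. Since $\|\tilde x\|=O_P(\|x\|)$ and $\|\tilde y\|\le K^d\|y\|$, (F.4) follows.

**Step 3 (Part (b)).** By (C.1) and (C.2), $\|\beta\|=o_P(r\sqrt p)$. Apply (B.1) to $\xi^\circ$ in (C.3). On $E_n$, this gives

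$$\|\hat\beta\|=o_P(r\sqrt p),\qquad u'H'\hat\beta=\beta'Hu+o_P(r).$$

The matrix $F$ is bounded, is independent of $(\beta,u)$, and has a law invariant under orthogonal conjugation. By (F.4), the rotation bound (F4) of Appendix B, and (C.2),

$$\beta'Hu=\beta'u\,\operatorname{tr}F/p+O_P(\|\beta\|/\sqrt p)=r\operatorname{tr}F/p+o_P(r).$$

Each $\zeta_i$ is $\Sigma^{1/2}$ times an independent standard normal vector. So $H$ is a function of $\bar{\mathbf X}$ and independent auxiliary randomness. Lemma C.2(b) therefore applies with $g=H'\hat\beta$ and $\vartheta=r\operatorname{tr}F/p$, and yields

$$\operatorname{tr}F=\hat\beta'H\,\mathbf X'\mathbf Y+o_P(p)\quad\text{on }E_n .$$

By (F.4), replacing $H$ by $F$ costs $O_P(\|\hat\beta\|\sqrt{np/m})$. On $E_n$ this is $o_P(rp)$, which is $o_P(p)$. This proves (C.4). ∎
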